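# Asymptotic formulas for Gaussian probability functions in arbitrary dimension and with singular covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(x)$ be the probability that $n$ constraints $g_p(x,\Lambda)\le c_p$ hold simultaneously. The vector $\Lambda\in\mathbb R^{N_\Lambda}$ is normal, with variance at most $\sigma^2$ in every direction, and the Hessians of the constraints are bounded in operator norm. We prove that $g(x,\Lambda)$ can be replaced by the normal vector with the same mean and covariance, at the price of an error $\delta$ in probability and a shift of order $\sigma^2\log^3(n/\delta)$ in the constraint levels. The bound does not depend on $N_\Lambda$, needs no assumption on the covariance of the constraints, and is optimal up to the exponent of the logarithm. It yields second-order accurate inner and outer approximations of chance-constrained programs.

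We also prove small-variance formulas for the gradient and the Hessian, after a blurring of the constraints whose size enters only logarithmically. These formulas require that every pair, respectively every triple, of constraints be uniformly nondegenerate. They can be estimated with $2N_x+2\lceil\sigma^{-2}\rceil$ calls of $g$, where $N_x$ is the dimension of $x$.

**Keywords:** Applied probability; Stochastic programming; Random constraints; Normal approximation; Monte Carlo methods

## 1. Introduction

In chance-constrained programming, a cost $J(x)$, $x\in\mathbb R^{N_x}$, is minimized subject to

$$P(x):=\mathbb P\big(g_p(x,\Lambda)\le c_p,\ p=1,\dots,n\big)\ge 1-\alpha ,\tag{1}$$

where $\Lambda\in\mathbb R^{N_\Lambda}$ is random and $\alpha$ is small (Prékopa, 1995). When $g$ is an expensive computer code, direct simulation is out of reach, since about $1/\alpha$ calls are needed to observe one violation.

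Garnier, Omrane and Rouchdy (2008) treated normal inputs with small variances. They linearized $g$ at $\Lambda=0$, which turns $P$ into a normal distribution function. They then derived leading-order formulas for its gradient and Hessian that cost $1+2N_x+2N_\Lambda$ calls. Their analysis keeps the dimensions fixed and assumes that the covariance matrix $\Gamma$ of the linearized constraints is invertible.

Both restrictions matter in large models. That matrix is singular whenever $n>N_\Lambda$. Moreover, small variances do not make a model nearly linear when there are many of them. If $g=\Lambda_1+|\Lambda|^2/2$ and the $\Lambda_i$ are independent with variance $\sigma^2$, the neglected term has mean $\sigma^2N_\Lambda/2$. It dominates the linear term once $N_\Lambda\gg1/\sigma$.

We show that small variances nevertheless suffice to reduce (1) to a normal distribution function, in every dimension and for every covariance. One must use the mean and covariance of $g$ itself, as in second-moment reliability analysis (Cornell, 1969). The error is then a shift of the levels of order $\sigma^2$, up to logarithms. When the constraints have standard deviations of order $\sigma$, this is an error of order $\sigma$ in $P$.

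The closest results come from the theory of normal approximation. For one constraint, the second-order Poincaré inequality of Chatterjee (2009) gives a dimension-free bound in terms of the Hessian, the gradient and the variance. For many constraints with arbitrary correlations, the bounds of Koike (2019) and Chernozhukov et al. (2022) give errors of order $\sigma^{1/3}$ and $\sigma^{1/2}$ in $P$, up to logarithms. The order $\sigma$ is known under a lower bound on the smallest eigenvalue of the correlation matrix (Fang and Koike, 2021) or on its minors of order three (Fang et al., 2023). The preprint arXiv:2612.39623 studies normal approximation under a pairwise correlation gap. Henrion and Möller (2012) give a gradient formula for exactly linear constraints with singular covariance.

Chernozhukov et al. (2026) and Lopes and Masini (2026) recently obtained sharp or nearly sharp rates in the high-dimensional central limit theorem with general covariance. To our knowledge these results concern sums of independent vectors, a structure that a general constraint mapping lacks. Their use of the moments of a Gaussian measure restricted to a convex set suggested our use of barycenters.

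The main new tool is Lemma 1. It shows that the Gaussian barycenter of a polyhedron is controlled by the spans of logarithmically many of its normals, however degenerate these are.

Section 2 treats the probability, Section 3 its gradient and Section 4 its Hessian. Section 5 returns to the optimization problem. Two geometric lemmas are proved in Appendix A.

## 2. The probabilistic constraint

### 2.1. The normal approximation

Let $n\ge2$, let $\Lambda$ have law $N(0,K)$, and let $\sigma^2$ be the largest eigenvalue of $K$. We assume throughout that

$$|\nabla_\Lambda g_p(x,\Lambda)-\nabla_\Lambda g_p(x,\Lambda')|\le H|\Lambda-\Lambda'|\quad\text{for all }p,\Lambda,\Lambda'.\tag{2}$$

Put

$$C(x)=c-\mathbb E g(x,\Lambda),\qquad \Gamma(x)=\operatorname{Cov}g(x,\Lambda).$$

When $g$ is affine in $\Lambda$, these are the quantities used by Garnier et al. (2008). We write $\Phi_R$ for the distribution function of $N(0,R)$ and $\mathbf 1=(1,\dots,1)$. The letter $A$ denotes a constant that may change from line to line. In this section it is absolute.

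**Theorem 1.** *Assume (2). For $0<\delta\le1/2$ and $\varepsilon=AH\sigma^2\log^3(n/\delta)$,*

$$\Phi_{\Gamma(x)}\big(C(x)-\varepsilon\mathbf 1\big)-\delta\ \le\ P(x)\ \le\ \Phi_{\Gamma(x)}\big(C(x)+\varepsilon\mathbf 1\big)+\delta .\tag{3}$$

Since $\delta$ enters $\varepsilon$ only through its logarithm, it can be taken far below $\alpha$. If all the standard deviations are at least $\underline s$, the inequality of Nazarov (2003) also gives

$$|P-\Phi_\Gamma(C)|\le A\varepsilon\sqrt{\log n}/\underline s+\delta.$$

The shift cannot be of smaller order than $H\sigma^2\log n$. Take $K=\sigma^2\mathrm{Id}$, $g_p=H\Lambda_p^2/2$ and $c_p=\frac12H\sigma^2\log n$. As $n\to\infty$ we have $P\to0$, whereas $\Phi_\Gamma(C-\varepsilon\mathbf 1)\to1$ for $\varepsilon=\frac14H\sigma^2\log n$.

### 2.2. Derivatives of a normal distribution function

Let $\gamma$ be the standard Gaussian measure and $\varphi_m$ its density in dimension $m$. Fix $\ell\ge\max(2,\log n)$. Put $r=\ell^2$ and $k=\lceil A_0\ell\rceil$, where $A_0$ is a large absolute constant.

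**Lemma 1.** *Let $Q\subset\mathbb R^m$, $m\le n$, be an intersection of at most $n$ closed half-spaces, with $\gamma(Q)\ge e^{-\ell}$. Suppose that $|\xi|\le n$, and that the orthogonal projection of $\xi$ on the span of any $k$ or fewer of the normals has norm at most 1. Then*

$$\Big|\int_Q\xi\cdot z\,d\gamma(z)\Big|\le A\ell^2\gamma(Q).$$

The proof is in Appendix A.

For a positive semidefinite matrix $R$, write $|u|_R=(u^tRu)^{1/2}$. Let $|u|_1=\sum|u_q|$, and let $\#u$ be the number of nonzero entries of $u$. For $R$ positive definite and $E\in\mathbb R^n$, define

$$[E]_R=\max\Big\{\sup_{\#u\le k+3}\frac{u\cdot E}{|u|_R},\ \frac1n\sup_u\frac{u\cdot E}{|u|_R}\Big\}.$$

If $R'\succeq t^2R$, then $[E]_{R'}\le[E]_R/t$.

Let $b_q$ be the rows of $R^{1/2}$. For a set $S$ of indices, write $\partial_S=\prod_{q\in S}\partial_q$, and consider the face

$$Q_S(y)=\{z:\ b_q\cdot z=y_q\text{ for }q\in S,\ \ b_q\cdot z\le y_q\text{ for }q\notin S\}.$$

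Adding $E=R^{1/2}\xi$ to $y$ translates this face by $\xi$. Hence, with $d_S=(\det R_{SS})^{-1/2}$,

$$\partial_S\Phi_R(y)=d_S\int_{Q_S(y)}\varphi_n,\qquad E\cdot\nabla\partial_S\Phi_R(y)=-d_S\int_{Q_S(y)}(\xi\cdot z)\,\varphi_n .\tag{4}$$

Let $z_0$ be the point of $\operatorname{span}(b_q,\ q\in S)$ satisfying $b_q\cdot z_0=y_q$ for $q\in S$.

**Lemma 2.** *For $1\le|S|\le3$ and all $y$,*

$$|E\cdot\nabla\partial_S\Phi_R(y)|\le A[E]_R\big(\ell^2\,\partial_S\Phi_R(y)+n\,d_S\,e^{-\ell/2}\big).$$

*The left side multiplied by $|z_0|$ satisfies the same bound with $\ell^{5/2}$ in place of $\ell^2$.*

*Proof.* Assume $[E]_R=1$. Then $|\xi|\le n$, and the projection of $\xi$ on the span of any $k+3$ of the $b_q$ has norm at most 1. Write $Q_S(y)=z_0+Q$, where $Q$ is a polyhedron in the orthogonal complement of the $b_q$, $q\in S$. The first integral in (4) equals $\beta=\varphi_{|S|}(z_0)\gamma(Q)$.

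If $\beta<e^{-\ell}$, the Cauchy–Schwarz inequality bounds the second integral by

$$ne^{-\ell/2}\big(\varphi_{|S|}(z_0)(1+|z_0|^2)\big)^{1/2},$$

and both claims follow.

If $\beta\ge e^{-\ell}$, then $\gamma(Q)\ge e^{-\ell}$ and $|\xi\cdot z_0|\le|z_0|\le\sqrt{2\ell}$. Any $k$ normals of $Q$ lie in the span of at most $k+3$ of the $b_q$. Lemma 1, applied to $Q$ and the projection of $\xi$, bounds the second integral by $A\ell^2\beta$. ∎

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Lemma 3.** *Let $E_1,\dots,E_n$ be random vectors such that*

$$\|u\cdot E_p\|_r\le\Theta\,(1+\#u/\ell)^{1/2}|u|_R\quad\text{for all }u,p.\tag{5}$$

*Then $X=\max_p[E_p]_R$ satisfies $\|X\|_r\le A\Theta$.*

*Proof.* On each support of size at most $k+3$, take a $1/2$-net of the unit sphere of $|\cdot|_R$. The first supremum, maximized over $p$, is at most twice the maximum of $N\le n(5n)^{k+3}\le e^{Ar}$ variables, each of $L^r$ norm at most $A\Theta$. Taking the maximum costs a factor $N^{1/r}\le A$.

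The second supremum is the Euclidean norm of the $n$ variables $u\cdot E_p$, where $u$ runs through an $R$-orthonormal basis. Its $L^r$ norm is at most $2n\Theta$, and the maximum over $p$ costs $n^{1/r}\le A$. ∎

Splitting according to whether $X\le e\|X\|_r$ gives, for any random variables $X\ge0$ and $0\le Y\le\bar Y$ with $\bar Y$ constant,

$$\mathbb E[XY]\le e\|X\|_r\,(\mathbb EY+e^{-r}\bar Y).\tag{6}$$

### 2.3. Proof of Theorem 1

Let $F(z)=g(x,K^{1/2}z)-\mathbb Eg(x,\Lambda)$. Each $\nabla F_p$ is $L$-Lipschitz with $L=H\sigma^2$, and we may assume $L>0$.

*Interpolation.* We use a martingale embedding, a device employed for central limit theorems by Eldan et al. (2020). Let $W$ be a standard Brownian motion in $\mathbb R^{N_\Lambda}$, and put

$$F^s=\mathbb E[F(W_1)\mid W_s],\qquad v_p(s,z)=\mathbb E\nabla F_p(z+W_1-W_s).$$

Then $dF^s_p=v_p(s,W_s)\cdot dW_s$, and $v_p(s,\cdot)$ is $L$-Lipschitz. Let $\Sigma_s$ be the matrix with entries $\mathbb E[v_p\cdot v_q(s,W_s)]$. We have $\int_0^1\Sigma_s\,ds=\Gamma$. Since $v_u=\sum u_qv_q$ is a martingale along $W$, the matrix $\Sigma_s$ is nondecreasing in $s$.

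Put $t=\sqrt{1-s}$, $\kappa=L\ell^{3/2}$, and

$$R_s=\int_s^1\Sigma_{s'}\,ds'+\kappa^2\mathrm{Id}\ \succeq\ t^2(\Sigma_s+\kappa^2\mathrm{Id}).$$

Define $U(s,\lambda)=\mathbb E\,\Phi_{R_s}(C+\lambda\mathbf 1-F^s)$. By Itô's formula and the heat equation,

$$\partial_sU=\tfrac12\sum_{p,q}\mathbb E\big[\big(v_p\cdot v_q-(\Sigma_s)_{pq}\big)\,\partial_p\partial_q\Phi_{R_s}\big].\tag{7}$$

*An asymmetric splitting.* Fix $s<1$. We apply the rotation argument of Maurey and Pisier (Pisier, 1986). Let $W'$ be an independent copy of $W_s$, and let $W^\theta=W_s\cos\theta+W'\sin\theta$. For each $\theta$, the vector $W^\theta$ and its derivative $\dot W^\theta$ are independent with law $N(0,s\,\mathrm{Id})$. Define vectors $E_p$ by

$$(E_p)_q=-\,\mathbb E\Big[\int_0^{\pi/2}v_q(s,W^\theta)\cdot\nabla v_p(s,W^\theta)\dot W^\theta\,d\theta\ \Big|\ W_s\Big].$$

Differentiating $v_p\cdot v_q$ along the rotation gives

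$$v_p\cdot v_q-(\Sigma_s)_{pq}=(E_p)_q+(E_q)_p.$$

Thus (7) becomes

$$\partial_sU=\sum_p\mathbb E\big[E_p\cdot\nabla\partial_p\Phi_{R_s}\big].\tag{8}$$

The purpose of this splitting is that $u\cdot E_p$ depends on $u$ only through $v_u$. It is therefore small in the directions where the covariance degenerates. Conditioning on $W^\theta$ gives $\|u\cdot E_p\|_r\le AL\sqrt r\,\||v_u|\|_r$. Gaussian concentration gives, for every $r'\ge2$,

$$\||v_u(s,W_s)|\|_{r'}\le|u|_{\Sigma_s}+AL\sqrt{r'}\,|u|_1 .\tag{9}$$

Consequently

$$\|u\cdot E_p\|_r\le AL\ell\,\big(|u|_{\Sigma_s}+L\ell|u|_1\big).\tag{10}$$

Since $L\ell|u|_1\le\kappa(\#u/\ell)^{1/2}|u|$, condition (5) holds for $R_s$ with $\Theta=AL\ell/t$.

*A transport inequality.* Apply Lemma 2 with $S=\{p\}$ to each term of (8), and then Lemma 3 and (6). Here $\partial_p\Phi_{R_s}\le d_S\le1/L$ and $\sum_p\mathbb E\,\partial_p\Phi_{R_s}=\partial_\lambda U$. We obtain

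$$|\partial_sU|\le\frac At\big(L\ell^3\,\partial_\lambda U+\ell^3n^2e^{-\ell/2}\big).\tag{11}$$

Integrate along the curves $s\mapsto\lambda\pm2AL\ell^3t$. With $\delta_1=2A\ell^3n^2e^{-\ell/2}$, this gives

$$U(0,\lambda-2AL\ell^3)-\delta_1\le U(1,\lambda)\le U(0,\lambda+2AL\ell^3)+\delta_1 .$$

Let $\zeta$ be an independent standard normal vector. Then $U(1,\lambda)=\mathbb P(F+\kappa\zeta\le C+\lambda\mathbf 1)$, and $U(0,\lambda)$ is the same probability with $F$ replaced by a vector of law $N(0,\Gamma)$. Outside an event of probability $2ne^{-\ell}$, we have $\kappa\max_p|\zeta_p|\le\sqrt2L\ell^2$. Removing $\kappa\zeta$ on both sides, and taking $\ell$ to be a large multiple of $\log(n/\delta)$, proves (3). ∎

### 2.4. Monte Carlo estimation

Evaluate $g^{(l)}=g(x,\Lambda^{(l)})$ at $2M$ independent samples, and set

$$\widehat C=c-\frac1{2M}\sum_{l=1}^{2M}g^{(l)},\qquad \widehat\Gamma=\frac1{2M}\sum_{l=1}^M\big(g^{(2l)}-g^{(2l-1)}\big)\big(g^{(2l)}-g^{(2l-1)}\big)^t .$$

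Let $\bar s^2=\max_p\Gamma_{pp}$.

**Theorem 2.** *Assume (2), $0<\delta\le1/2$ and $M\ge A\log^6(n/\delta)$, and fix $x$. With probability at least $1-\delta$, inequality (3) holds simultaneously for all $c$, with $\widehat C,\widehat\Gamma$ in place of $C,\Gamma$ and with*

$$\varepsilon=A\big(H\sigma^2+\bar s/\sqrt M\big)\log^3(n/\delta).$$

*Proof.* Take $L=H\sigma^2+\bar s/\sqrt M$, and $\ell$ as above, so that $M\ge r^3$. For continuous martingales, the Burkholder inequality in $L^{r'}$ has constant $2\sqrt{r'}$ (Carlen and Krée, 1991). With (9), it gives

$$\|u\cdot F\|_{r'}\le A\sqrt{r'}\big(|u|_\Gamma+L\sqrt{r'}|u|_1\big),\qquad r'\ge2.\tag{12}$$

Applied to the sample mean, viewed as a function of all the samples, this gives $\|\widehat C_p-C_p\|_r\le AL\ell$.

Let $E_p$ be the $p$th row of $(\widehat\Gamma-\Gamma)/2$. Then $u\cdot E_p$ is the average of $M$ independent copies of a centered variable $T$. Put $\omega=(\bar s+L\ell)(|u|_\Gamma+L\ell|u|_1)$. By (12), $\|T\|_2\le A\omega$ and $\|T\|_r\le Ar\omega$. Rosenthal's inequality, in the form of Pinelis (1994), yields

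$$\|u\cdot E_p\|_r\le A\big(\sqrt{r/M}\,\|T\|_2+rM^{1/r-1}\|T\|_r\big)\le AL\ell\big(|u|_\Gamma+L\ell|u|_1\big).\tag{13}$$

By Lemma 3 and Markov's inequality, outside an event of probability $(n+1)e^{-r}$, all the numbers $[E_p]_{\Gamma+\kappa^2\mathrm{Id}}$ and $|\widehat C_p-C_p|$ are at most $AL\ell$. Fix such a sample, and put

$$R_s=(1-s)\Gamma+s\widehat\Gamma+\kappa^2\mathrm{Id}\succeq t^2(\Gamma+\kappa^2\mathrm{Id}).$$

Since $\partial_s\Phi_{R_s}=\sum_pE_p\cdot\nabla\partial_p\Phi_{R_s}$, Lemma 2 shows that $\Phi_{R_s}(C+\lambda\mathbf 1)$ satisfies (11). Integrate as before and combine with Theorem 1, using $\delta/2$ in each comparison. ∎

Thus the number of calls is independent of $N_\Lambda$ and polylogarithmic in $n/\delta$. In particular, $\widehat\Gamma$ may have rank far below $n$.

## 3. The gradient of the probability $P(x)$

### 3.1. Assumptions

In Sections 3 and 4 we fix $x$ and assume that each $g_p$ is of class $\mathscr C^2$, with

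$$\sup\|\nabla^2_{(x,\Lambda)}g_p\|_{\rm op}\le H,\qquad|\nabla C_p(x)|\le H,\qquad\mathbb E|K^{1/2}\nabla_\Lambda g_p(x,\Lambda)|^2\le\sigma^2.\tag{14}$$

The last condition fixes the scale of the constraints. By the Poincaré inequality, $\Gamma_0=\Gamma(x)/\sigma^2$ has diagonal entries at most 1. For fixed $0<\mu\le1$, we consider the conditions

$$(\mathrm N_j)\qquad(\Gamma_0)_{SS}\succeq\mu^2\mathrm{Id}\quad\text{whenever }|S|\le j.$$

For $j=2$ or $3$, they allow $n$ to be exponentially larger than the rank of $\Gamma$.

A constraint satisfying (14) may be constant in $\Lambda$ on an open set, so $P$ need not be continuous. We therefore differentiate

$$P_\eta(x)=\mathbb P\big(g_p(x,\Lambda)+\sigma\eta\,\zeta_p\le c_p,\ p=1,\dots,n\big),$$

where the $\zeta_p$ are independent standard normal variables and $0<\eta\le\sigma\le1/2$. The parameter $\eta$ can be as small as the rounding error of the code, since it enters only through

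$$\ell=40\log(n/\eta).$$

Constants now depend only on $H$ and $\mu$. **Throughout Sections 3 and 4 we assume (14), and that $\sigma\ell^7$ is below a sufficiently small such constant.** We put $\delta=\eta n^{-3}$ and call a term negligible if it is $O(\delta)$.

We rescale $F$ by $1/\sigma$, so that it has covariance $\Gamma_0$ and we can take $L=(H+1)\sigma$. Finally, put

$$\psi=\Phi_{\eta^2\mathrm{Id}},\qquad\Psi(y)=\mathbb E\,\psi(y-F),\qquad\Phi=\Phi_{\Gamma_0+\eta^2\mathrm{Id}} .$$

### 3.2. The contribution of one face

The next result places no nondegeneracy condition on the constraints outside $I$.

**Proposition 3.** *Let $|I|\in\{1,2\}$ and $(\Gamma_0)_{II}\succeq\mu^2\mathrm{Id}$. Let $\mathbf 1'$ be the indicator vector of the complement of $I$, and let $\varepsilon=A\sigma\ell^5$. For all $y$,*

$$(1-\varepsilon)\,\partial_I\Phi(y-\varepsilon\mathbf 1')-A\delta\ \le\ \partial_I\Psi(y)\ \le\ (1+\varepsilon)\,\partial_I\Phi(y+\varepsilon\mathbf 1')+A\delta .\tag{15}$$

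*Proof.* Repeat the interpolation of Section 2.3 with

$$\Delta=\eta^2\mathrm{Id}+\kappa^2\operatorname{diag}(\mathbf 1'),\qquad R=R_s=\int_s^1\Sigma_{s'}\,ds'+\Delta,$$

$$\phi=\partial_I\Phi_R,\qquad U(s,\lambda)=\mathbb E\,\phi(y+\lambda\mathbf 1'-F^s).$$

As in (8), $\partial_sU=\sum_p\mathbb E[E_p\cdot\nabla\partial_p\phi]$.

Monotonicity of $\Sigma_s$ gives both $R\succeq t^2\Sigma_s$ and $R\succeq t^2(\Gamma_0+\Delta)$. The triangle inequality gives $\mu|u_I|\le|u|_{\Gamma_0}+|u_{I^c}|_1$. Since $L\ell\le1$, it follows that

$$L\ell|u|_1\le A(1+\#u/\ell)^{1/2}|u|_{\Gamma_0+\Delta}.\tag{16}$$

By (10) and Lemma 3, $X=\max_p[E_p]_R$ therefore satisfies $\|X\|_r\le A\sigma\ell/t$.

For $p\notin I$, Lemma 2 applies directly to $E_p\cdot\nabla\partial_p\phi$. For $p\in I$, let $u=R_{II}^{-1}e_p$, extended by zero. Formula (4) with $E=Ru$ gives

$$\partial_p\phi=-(u\cdot y)\,\phi-\sum_{q\notin I}(Ru)_q\,\partial_q\phi .\tag{17}$$

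Put $\rho^2=t^2+\eta^2$. We have $R_{II}\succeq\mu^2\rho^2\mathrm{Id}$, and the off-diagonal entries of $R$ are at most $t^2$ in absolute value. Hence

$$|u|_R\le A/\rho,\qquad|u\cdot y|\le A|z_0|/\rho,\qquad|(Ru)_q|\le A.$$

Differentiate (17) in the direction $E_p$, and use both parts of Lemma 2 together with $|u\cdot E_p|\le X|u|_R$. Summing over $p$, we find that at every point

$$\Big|\sum_pE_p\cdot\nabla\partial_p\phi\Big|\le AX\Big(\ell^2\sum_{q\notin I}\partial_q\phi+\frac{\ell^{5/2}}\rho\,\phi+n^2\eta^{-3}e^{-\ell/2}\Big).\tag{18}$$

Since $\phi\le\eta^{-2}$ and $0\le\partial_q\phi\le\eta^{-3}$ for $q\notin I$, inequality (6) gives

$$|\partial_sU|\le\frac{A\sigma}t\Big(\ell^3\partial_\lambda U+\frac{\ell^{7/2}}\rho\,U+\delta\Big).$$

Also $\int_0^1ds/(t\rho)\le2\log(3/\eta)\le\ell$. Gronwall's inequality along the curves used after (11) compares $U(1,\cdot)$ with $U(0,\cdot)$. The comparison has a shift $A\sigma\ell^3$, a factor $\exp(\pm A\sigma\ell^{9/2})$ and a negligible error.

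The functions $\partial_I\Psi$ and $\partial_I\Phi$ are bounded by $\eta^{-2}$ and nondecreasing in the coordinates outside $I$. The noise of size $\kappa$ can thus be removed as in Section 2.3. ∎

To sum over the faces we need the following variant of Nazarov's estimate, proved in Appendix A.

**Lemma 4.** *Let $1\le j\le3$ and assume $(\mathrm N_{\max(j,2)})$. For each $S$ with $|S|=j$, let $y^S$ satisfy $\max_q|y^S_q-y_q|\le\varepsilon$, where $\varepsilon\sqrt\ell\le(\mu/100)^8$. Then*

$$\sum_{|S|=j}\partial_S\Phi(y^S)\le A\ell^{j/2}.$$

Both $\partial_I\Psi(y)$ and $\partial_I\Phi(y)$ lie in the interval (15). Its length is at most

$$2\varepsilon\,\partial_I\Phi(y+\varepsilon\mathbf 1')+\int_{-\varepsilon}^{\varepsilon}\sum_{q\notin I}\partial_q\partial_I\Phi(y+\lambda\mathbf 1')\,d\lambda+A\delta .$$

Each set of $j+1$ indices arises from $j+1$ pairs $(I,q)$. So for $j=1,2$, under $(\mathrm N_{j+1})$, Lemma 4 gives

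$$\sum_{|I|=j}|\partial_I\Psi(y)-\partial_I\Phi(y)|\le A\sigma\ell^{5+(j+1)/2},\qquad\sum_{|I|=j}\partial_I\Psi(y)\le A\ell^{j/2}.\tag{19}$$

### 3.3. The simplified expression of the gradient

From now on $y=C(x)/\sigma$. Define

$$B_p=\sigma^{-1}\partial_p\Phi(y),\qquad D_{pq}=\sigma^{-2}\partial_p\partial_q\Phi(y).$$

These are the coefficients of Garnier et al. (2008), computed from $C$ and $\Gamma+\sigma^2\eta^2\mathrm{Id}$.

**Theorem 4.** *Under $(\mathrm N_2)$,*

$$\Big|\nabla P_\eta(x)-\sum_pB_p\nabla C_p(x)\Big|\le A\ell^6 .$$

The error should be compared with $\sigma^{-1}$, the natural size of the gradient near the boundary of the admissible set.

*Proof.* Fix a unit vector $e$, and let $Y_p=-\partial_eg_p(x,\Lambda)$ and $m_p=\mathbb EY_p=\partial_eC_p$. Then

$$\sigma\,\partial_eP_\eta=\sum_p\mathbb E[Y_p\,\partial_p\psi(y-F)].$$

As a function of the standard normal vector, $Y_p$ is $H\sigma$-Lipschitz, so $\|Y_p-m_p\|_r\le A\sigma\ell$. By (6) and (19), replacing $Y_p$ by $m_p$ costs at most $A\sigma\ell^{3/2}$. By (19), replacing $\partial_p\Psi$ by $\partial_p\Phi$ then costs at most $A\sigma\ell^6$. ∎

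Some condition on pairs is necessary. Take $K=\sigma^2\mathrm{Id}$, $c=0$, and

$$g_1=\tfrac12(x+\Lambda_1),\qquad g_2=\tfrac12(\Lambda_1+\Lambda_2^2-\sigma^2).$$

As $\eta\to0$, the derivative at $x=0$ tends to $-\sigma^{-1}\varphi_1(0)\,\mathbb P(|\Lambda_2|<\sigma)$. The simplified expression tends to $-\sigma^{-1}\varphi_1(0)/2$. The relative error does not decrease with $\sigma$, although Theorem 1 still applies.

## 4. The Hessian of the probability $P(x)$

### 4.1. The simplified expression of the Hessian

**Theorem 5.** *Under $(\mathrm N_3)$,*

$$\Big\|\nabla^2P_\eta(x)-\sum_{p,q}D_{pq}\nabla C_p(x)\nabla C_q(x)^t\Big\|_{\rm op}\le A\ell^7\sigma^{-1}.$$

Here the natural size of the Hessian is $\sigma^{-2}$.

*Proof.* Keep the preceding notation, and write $\psi_p,\psi_{pq}$ for the derivatives of $\psi$ at $y-F$. We have

$$\sigma^2\partial_e^2P_\eta=\sum_{p,q}\mathbb E[\psi_{pq}Y_pY_q]-\sigma\sum_p\mathbb E[\psi_p\,\partial_e^2g_p].$$

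The last term is $O(\sigma\sqrt\ell)$. For $p\ne q$ we have $\psi_{pq}\ge0$. By (6) and (19), the off-diagonal terms therefore sum to

$$\sum_{p\ne q}m_pm_q\,\partial_p\partial_q\Phi(y)+O(\sigma\ell^{13/2}).$$

The diagonal terms have no sign, so we integrate by parts. With $Z'$ standard normal, let

$$w_p(z)=\int_0^1\mathbb E\nabla F_p\big(\theta z+\sqrt{1-\theta^2}\,Z'\big)\,d\theta,\qquad\tau_{pq}=w_p\cdot\nabla F_q .$$

The Gaussian covariance identity states that $\mathbb E[F_p\chi]=\mathbb E[w_p\cdot\nabla\chi]$. In particular, $\mathbb E\tau_{pq}=(\Gamma_0)_{pq}$. The field $w_p$ is $L$-Lipschitz, $\mathbb E|w_p|^2\le1$, and $|\nabla\tau_{pq}|\le L(|w_p|+|\nabla F_q|)$.

We now use the Maurey–Pisier inequality $\|\chi-\mathbb E\chi\|_r\le A\sqrt r\,\||\nabla\chi|\|_r$. It shows that, outside an event of probability $An^2e^{-r}$, for all $p$ and $q$,

$$|w_p|+|\nabla F_p|\le A,\qquad|F_p|\le A_1\ell,\qquad|Y_p-m_p|+|\tau_{pq}-(\Gamma_0)_{pq}|\le A\sigma\ell,$$

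with a constant $A_1\ge1$. All these variables have bounded moments of each fixed order, and $|\psi_p|,|\psi_{pq}|\le\eta^{-2}$. So the exceptional event contributes negligibly below.

Put $T_p=Y_p^2/\max(\tau_{pp},\mu^2/2)$ and $R=\Gamma_0+\eta^2\mathrm{Id}$. The covariance identity with $\chi=\psi_pT_p$ gives

$$\mathbb E[\psi_{pp}\tau_{pp}T_p]=-\mathbb E[\psi_pF_pT_p]-\sum_{q\ne p}\mathbb E[\psi_{pq}\tau_{pq}T_p]+\mathbb E[\psi_p\,w_p\cdot\nabla T_p].$$

Off the exceptional event,

$$\tau_{pp}T_p=Y_p^2,\qquad T_p=m_p^2/R_{pp}+O(\sigma\ell),\qquad|\nabla T_p|\le A\sigma.$$

The event $|F_p-y_p|>\eta\ell$ also contributes negligibly, because of the Gaussian factor in $\psi_p$. Thus, when $|y_p|\le2A_1\ell$,

$$\mathbb E[\psi_{pp}Y_p^2]=-\frac{m_p^2}{R_{pp}}\Big(y_p\partial_p\Psi+\sum_{q\ne p}R_{pq}\partial_p\partial_q\Psi\Big)+O(\sigma\ell^2)\Big(\partial_p\Psi+\sum_{q\ne p}\partial_p\partial_q\Psi\Big)+O(\delta).$$

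By (19), replacing $\Psi$ by $\Phi$ in the first term and discarding the other two costs $A\sigma\ell^7$ after summation over $p$. By (17), the resulting term is $m_p^2\partial_p^2\Phi(y)$.

When $|y_p|>2A_1\ell$, both $\mathbb E[\psi_{pp}Y_p^2]$ and $\partial_p^2\Phi(y)$ are negligible. The bound is uniform in $e$, which proves the theorem. ∎

### 4.2. Monte Carlo estimation and computational cost

Take $M=\lceil\sigma^{-2}\rceil$, and compute $\widehat B_p,\widehat D_{pq}$ from $\widehat C$ and $\widehat\Gamma+\sigma^2\eta^2\mathrm{Id}$. As in Garnier et al. (2008), only calls of $g$ are counted, so this step is free. Estimate $\nabla C_p$ by centered differences of $-g_p(\cdot,\Lambda^{(1)})$ with step $\sigma$. The total number of calls is

$$2N_x+2\lceil\sigma^{-2}\rceil .$$

**Theorem 6.** *Under $(\mathrm N_2)$, each given entry of the resulting gradient estimator has error at most $A\ell^6$ with probability at least $1-\eta$. Under $(\mathrm N_3)$, the same holds for the Hessian with error at most $A\ell^7\sigma^{-1}$.*

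*Proof.* Write $\widehat\Gamma_0=\widehat\Gamma/\sigma^2$ and $\hat y=\widehat C/\sigma$, and let $E_p$ be the rows of $(\widehat\Gamma_0-\Gamma_0)/2$. We have $M\ge\ell^6$, so the moment bounds of Section 2.4 apply. Combine them with (16), Lemma 3 and the bound on $Y_p-m_p$. With probability at least $1-\eta$, the following are all $O(\sigma\ell)$:

- the numbers $[E_p]_{\Gamma_0+\Delta}$, for every $p$ and $I$;
- the entries of $\widehat\Gamma_0-\Gamma_0$ and $\hat y-y$;
- the errors in the required partial derivatives of the $C_p$.

On this event, (18) holds with $\rho=1$ and $X\le A\sigma\ell/t$ along the path $R_s=(1-s)\Gamma_0+s\widehat\Gamma_0+\Delta$. Hence (15) and (19) hold at every point with $\Phi_{\widehat\Gamma_0+\eta^2\mathrm{Id}}$ in place of $\Psi$.

By (17) and Lemma 4, $\sum_{|I|=j}\sum_q|\partial_q\partial_I\Phi|\le A\ell^2$ under $(\mathrm N_{j+1})$. Here the terms with $|y_p|>\ell$ for some $p\in I$ are negligible. Passing from $\hat y$ to $y$ therefore costs $A\sigma\ell^3$.

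Using (17) once more for the diagonal coefficients, we obtain, under $(\mathrm N_2)$ and $(\mathrm N_3)$ respectively,

$$\sum_p|\widehat B_p-B_p|\le A\ell^6,\qquad\sum_{p,q}|\widehat D_{pq}-D_{pq}|\le A\ell^7\sigma^{-1}.$$

Since $\sum B_p\le A\sqrt\ell/\sigma$ and $\sum|D_{pq}|\le A\ell^2/\sigma^2$, the errors in $\nabla C_p$ contribute less. Theorems 4 and 5 complete the proof. ∎

## 5. Application to stochastic optimization

The approximation of the optimization problem needs neither blurring nor nondegeneracy. Let $\mathcal X\subset\mathbb R^{N_x}$ describe the deterministic constraints, and put

$$\mathscr A(\lambda)=\{x\in\mathcal X:\ \mathbb P(g(x,\Lambda)\le c-\lambda\mathbf 1)\ge1-\alpha\},$$

$$\mathscr G(\lambda)=\{x\in\mathcal X:\ \Phi_{\Gamma(x)}(C(x)-\lambda\mathbf 1)\ge1-\alpha\}.$$

Let $V(\lambda)$ and $V_G(\lambda)$ be the infima of an arbitrary cost $J$ over these two sets.

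**Theorem 7.** *Suppose that (2) holds with $H\ge1$, and that $\Gamma_{pp}(x)\le\sigma^2$, for all $p$ and all $x\in\mathcal X$. Let $0<\alpha,\sigma\le1/2$, and put $\varepsilon=AH\sigma^2\log^3\big(n/(\alpha\sigma)\big)$, with $A$ absolute. Then*

$$\mathscr A(2\varepsilon)\subset\mathscr G(\varepsilon)\subset\mathscr A(0)\subset\mathscr G(-\varepsilon).$$

*In particular, $V_G(-\varepsilon)\le V(0)\le V_G(\varepsilon)\le V(2\varepsilon)$.*

*Proof.* Take $\delta=\alpha\sigma$, and let $G(\lambda)=\Phi_\Gamma(C+\lambda\mathbf 1)$. This is the distribution function of a $\sigma$-Lipschitz function of a standard normal vector. Write $\Phi_1$ for the standard normal distribution function. The Gaussian isoperimetric inequality (Ledoux, 2001) gives

$$\Phi_1^{-1}\big(G(\lambda+\sigma h)\big)\ge\Phi_1^{-1}\big(G(\lambda)\big)+h,\qquad h\ge0.$$

The standard normal quantiles at the levels $1-\alpha\pm\delta$ differ by at most $A\delta/\alpha=A\sigma$. Hence $G(\lambda)\ge1-\alpha-\delta$ implies $G(\lambda+A\sigma^2)\ge1-\alpha+\delta$. At the level $1-\alpha$, the additive error in (3) can thus be absorbed in the shift. Applying Theorem 1 with the levels $c$ and $c-2\varepsilon\mathbf 1$ gives the inclusions. ∎

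A minimizer of $J$ over $\mathscr G(\varepsilon)$ is therefore feasible for (1), and $V_G(\varepsilon)-V_G(-\varepsilon)$ bounds its optimality gap. If $V$ is Lipschitz on $[0,2\varepsilon]$, the gap is at most $2\varepsilon$ times the Lipschitz constant, which is of second order in $\sigma$ up to logarithms. No convexity is used.

## 6. Conclusion

For normal inputs and constraints with bounded curvature, a joint chance constraint is determined by the first two moments of $g$, up to a shift of order $\sigma^2$ and logarithmic factors. This holds for any number of random inputs and any correlation between the constraints. Nondegeneracy enters only for the derivatives, and then only for pairs or triples of constraints.

The constants and the powers of the logarithm have not been optimized, and are too large to serve as numerical error bars. The best exponent in Theorem 1 lies between 1 and 3, and its value remains open.

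## Appendix A. Complements on the Gaussian measure of polyhedra

### A.1. Proof of Lemma 1

We show that the translate $Q-\xi$ has measure at least $e^{-A\ell^2}$, and then use logarithmic concavity.

For $Q$ or any translate of it, let $\pi(z)$ be the nearest point to $z$ and put $w(z)=z-\pi(z)$. The vector $w(z)$ lies in the span of the normals active at $\pi(z)$. Let $\nu(z)$ be the dimension of that span.

On the sum of a relatively open face and its normal cone, $\pi$ is the orthogonal projection on the affine hull of the face. Hence, for $\theta>0$, the map $z\mapsto\pi(z)+\theta w(z)$ is a piecewise affine bijection with Jacobian $\theta^{\nu(z)}$. This is the change of variables behind Steiner's formula; see McCoy and Tropp (2014) for Gaussian versions. The first step below is analogous to known bounds on the support of the Lasso (Bellec and Zhang, 2021).

*Step 1: nearby points project on faces of small codimension.* Let $Z$ have law $\gamma$. The choice $\theta=2$ gives

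$$\mathbb E\big[2^{\nu}\exp(-w\cdot Z-|w|^2/2)\big]=1.\tag{20}$$

Let $\Omega$ be the event that, for every $j\ge k$, the projection of $Z$ on the span of any $j$ or fewer normals has norm at most $j/10$. For large $A_0$, Gaussian concentration gives

$$\mathbb P(\Omega^c)\le\sum_{j\ge k}n^j\exp\big(-(j/10-\sqrt j)^2/2\big)\le e^{-k}.$$

On $\Omega\cap\{|w|\le2,\ \nu>k\}$, the integrand in (20) is at least $2^\nu e^{-\nu/5-2}\ge e^{0.49k-2}$. Consequently, for every translate of $Q$,

$$\mathbb P(|w|\le2,\ \nu>k)\le e^{-k}+e^{2-0.49k}\le e^{-4\ell}.\tag{21}$$

*Step 2: translation by $\xi$ keeps most of $Q$ close to $Q$.* Let $h(s)=\operatorname{dist}(Z+s\xi,Q)$ for $0\le s\le1$. Where $h>0$, its derivative is $\xi\cdot w/|w|$, evaluated at $Z+s\xi$. This is always at most $n$, and it is at most 1 when $\nu\le k$.

Let $\tau$ be the Lebesgue measure of the set of $s$ where $h\le2$ and $\nu>k$. By (21), $\mathbb E\tau\le e^{-4\ell}$, so $\mathbb P(n\tau\ge1)\le e^{-3\ell}$. If $Z\in Q$ and $n\tau<1$, then $h$ cannot reach 2. Thus $Q'=Q-\xi$ satisfies

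$$\mathbb P\big(\operatorname{dist}(Z,Q')\le2\big)\ge e^{-\ell}-e^{-3\ell}.$$

*Step 3: contraction into $Q'$.* Now let $\pi,w,\nu$ refer to $Q'$. Chebyshev's inequality gives $\mathbb P(|Z|>e^{2\ell})\le e^{-3\ell}$. Together with Steps 1 and 2, this shows that

$$\mathcal S=\{z:\ |w|\le2,\ \nu\le k,\ |w\cdot z|\le k/5,\ |z|\le e^{2\ell}\}$$

has measure at least $e^{-\ell}/2$.

Moving every bounding hyperplane of $Q$ inwards by $\varrho=e^{-2\ell}$ removes a measure at most $n\varrho/\sqrt{2\pi}\le0.4e^{-\ell}$. So $Q$ contains a ball of radius $\varrho$ whose center has norm at most $e^{2\ell}$. Hence $Q'$ contains a ball of radius $\varrho$ with center $z_*$, where $|z_*|\le2e^{2\ell}$.

Put $\omega=e^{-6\ell}$, $\theta=\omega\varrho/2$, and

$$T(z)=(1-\omega)\big(\pi(z)+\theta w(z)\big)+\omega z_* .$$

For $z\in\mathcal S$, the point $T(z)$ is a convex combination of $\pi(z)$ and a point of that ball, so it lies in $Q'$. The map $T$ is injective, and its Jacobian on $\mathcal S$ is at least $(1-\omega)^n\theta^k\ge\theta^k/2$. Moreover $|T(z)-\pi(z)|\le4e^{-4\ell}$ on $\mathcal S$, which gives

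$$|T(z)|^2\le|\pi(z)|^2+1\le|z|^2+2k/5+5\le|z|^2+k .$$

Therefore

$$\gamma(Q')\ge\tfrac12\theta^ke^{-k/2}\gamma(\mathcal S)\ge e^{-A\ell^2}.$$

*Step 4: concavity.* By Prékopa's theorem, $f(s)=\log\gamma(Q-s\xi)$ is concave. Hence

$$\frac1{\gamma(Q)}\int_Q\xi\cdot z\,d\gamma=f'(0)\ge f(1)-f(0)\ge-A\ell^2 .$$

Replacing $\xi$ by $-\xi$ gives the opposite inequality. ∎

### A.2. Proof of Lemma 4

Following Nazarov (2003) and Fang et al. (2023), we attach an outward tube to each face. Here the faces belong to different polyhedra, so the overlaps must be bounded.

Use (4) with $R=\Gamma_0+\eta^2\mathrm{Id}$. The vectors $b_q$ have norm at most 2 and mutual distances at least $\sqrt2\mu$. If $y_q^S>6\sqrt\ell$ for some $q\in S$, then $\partial_S\Phi(y^S)\le Ae^{-4\ell}$. These sets $S$ contribute at most $A$ in total, and we discard them.

Put $h=\ell^{-1/2}$ and $\theta=\mu/100$. For each remaining $S=\{q_1<\dots<q_j\}$, let

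$$\mathcal T_S=\Big\{z+w:\ z\in Q_S(y^S),\ \ w=\sum_it_ib_{q_i},\ \ \theta^ih\le t_i\le2\theta^ih\Big\}.$$

On this tube,

$$\frac{\varphi_n(z+w)}{\varphi_n(z)}=\exp\Big(-\sum_it_iy^S_{q_i}-\frac{|w|^2}2\Big)\ge\frac1A .$$

Since $\det R_{SS}\ge\mu^{2j}$, it follows that $\partial_S\Phi(y^S)\le Ah^{-j}\gamma(\mathcal T_S)$. It remains to show that a point lies in at most $A$ tubes.

Let $z'=z+w\in\mathcal T_S$. Let $\pi$ be its projection on the polyhedron defined by the levels $y+\varepsilon\mathbf 1$, which contains $z$. The inequality $(z'-\pi)\cdot(z-\pi)\le0$ gives

$$|z-\pi|^2\le w\cdot(\pi-z)\le2\varepsilon\sum_it_i\le\varepsilon h\le\theta^8h^2 .$$

So the vector $w_0=z'-\pi$, which depends only on $z'$, is within $\theta^4h$ of $w$. The distance from $b_{q_i}$ to $\operatorname{span}(w_0,b_{q_1},\dots,b_{q_{i-1}})$ is therefore at most

$$\frac1{t_i}\Big(\theta^4h+2\sum_{l>i}t_l\Big)\le6\theta .$$

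This span has dimension at most 3. The vectors $b_q$ within $6\theta$ of it project to $\mu$-separated points of a ball of radius 2, so there are at most $(5/\mu)^3$ of them. Choosing $q_1,\dots,q_j$ successively leaves at most $(5/\mu)^9$ possibilities for $S$. ∎
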